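# A short proof of a Cramér-type moderate deviation theorem for general self-normalized non-linear statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent pairs $(X_i,Y_i)$, Liu, Shao and Xu state skewness-corrected upper and lower bounds for the tail of $(\sum X_i+D_{1n})/(\sum Y_i^2(1+D_{2n}))^{1/2}$, assuming third moments and an exponential moment condition linking $X_i$ to $Y_i$. We give a short proof under the same hypotheses, on the same range of $x$, and with absolute constants. The only theorem quoted is the classical Berry–Esseen inequality. The error term measuring $D_{1n}$ and $D_{2n}$ needs two adjustments of normalization: one for $x<1$, and one that affects only the lower bound. Examples show that the statement is false if either is omitted.

*Keywords:* Cramér-type moderate deviation; self-normalization; change of measure; randomized concentration inequality

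## 1. Introduction

The purpose of this paper is to give a short proof of Theorem 2.1 of the manuscript of Liu, Shao and Xu, cited below as LSX.

For self-normalized sums of independent variables, Jing, Shao and Wang (2003) bounded the relative error of the normal approximation, and Wang (2011) added a skewness correction. Shao and Zhou (2016) allowed non-linear remainders $D_{1n},D_{2n}$ when $Y_i=X_i$, without that correction. Gao, Shao and Shi (2022) obtained the correction for general $Y_i$, without remainders. More recent work treats maxima of partial sums (Liu, Shao, Shi and Xu, 2026) and local dependence (Zhang, Liu and Zhang, 2027).

LSX combine the settings of Shao and Zhou and of Gao et al. Their argument, the only one we know for the combined statement, imports three lemmas from Gao et al. and the randomized concentration inequality of Shao and Zhou. We quote none of these, and we simplify the argument in four places.

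1. **Atypical values of $V_n^2=\sum Y_i^2$.** LSX estimate six events separately, using two layers of truncation. We observe that one of four sums of the same form must be large, so one Chernoff estimate suffices.
2. **Randomized concentration.** An explicit test function replaces the solution of Stein's equation. The resulting inequality is localized and allows non-centered summands, which is what the error term of the theorem requires.
3. **The quadratic remainder.** Capping $|V_n^2-1|$ makes its square Lipschitz. This removes the mixed-moment calculations, and the same second-moment bound serves here and in item 1.
4. **Small $x$.** One argument covers the whole range. No separate Berry–Esseen theorem for non-linear statistics is needed.

The framework is inherited. The change of measure goes back to Cramér (1938), and linearizing $V_n$ by a quadratic to Shao (1997) and Jing et al. (2003). The division into a linear tail, a random strip and an atypical normalizer is that of Shao and Zhou and of LSX. Our moment expansions and the choice of tilt follow Gao et al. As we recall it, they also cut off $|V_n^2-1|$ at a level of the same order as ours. Lemma 3.2 builds on the argument of Chen and Shao (2007).

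## 2. Main Results

Consider independent pairs $(X_i,Y_i)$, $1\le i\le n$, with finite third absolute moments, normalized by
$$\mathbb EX_i=0,\qquad \sum_i\mathbb EX_i^2=\sum_i\mathbb EY_i^2=1 .$$
Given measurable functions $D_{1n}$ and $D_{2n}>-1$ of the sample, set
$$S_n=\sum_iX_i,\qquad V_n^2=\sum_iY_i^2,\qquad T_n=\frac{S_n+D_{1n}}{V_n(1+D_{2n})^{1/2}} .$$
As in LSX, $\{T_n\ge x\}$ is the event $\{S_n+D_{1n}\ge xV_n(1+D_{2n})^{1/2}\}$. We write $\mathbb E[\,\cdot\,;B]$ for an expectation restricted to $B$.

Fix $c_0>0$ and $x>0$. With $\chi(t)=\min(t^3,t^4)$, define
$$\Psi_x^*=\exp\Big\{\frac{x^3}6\sum_i\mathbb EX_i^3-\frac{x^3}2\sum_i\mathbb EX_iY_i^2\Big\},\qquad \ell_i=\mathbb E|X_i|^3+\mathbb E|Y_i|^3,\qquad L_{3,n}=\sum_i\ell_i,$$
$$\delta_{x,i}=\mathbb E\chi((1+x)|X_i|)+\mathbb E\chi((1+x)|Y_i|),\qquad m_i=\min\Big\{\frac{X_i^2}{Y_i^2+c_0\mathbb EY_i^2},\,2xX_i\Big\},$$
$$r_{x,i}=\mathbb E[e^{m_i};(1+x)|X_i|>1],\qquad R_{x,i}=\delta_{x,i}+r_{x,i},\qquad R_x=\sum_iR_{x,i}.$$
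In $m_i$, a ratio with zero denominator is read as $+\infty$.

Let $D_{1n}^{(i)},D_{2n}^{(i)}$ be any measurable functions of the sample with the $i$th pair removed. Put $W_i=2xX_i-x^2Y_i^2$, $W=\sum_iW_i$, and
$$H=\frac1{x\wedge1}\Big\{x|D_{1n}|+x^2|D_{2n}|+\sum_i|W_i|\big(|D_{1n}-D_{1n}^{(i)}|+x|D_{2n}-D_{2n}^{(i)}|\big)\Big\}.$$

**Theorem 2.1.** *There are absolute constants $0<c_1\le 1/25$ and $A_0,A>0$ with the following property. Let*
$$Q_{n,x}=e^{A_0R_x}(\Psi_x^*)^{-1}\,\mathbb E[He^{W/2}].\tag{2.1}$$
*If $x>0$ satisfies*
$$(1+x)L_{3,n}\le c_1,\qquad R_x\le c_1x^2,\tag{2.2}$$
$$x\max_i\ell_i^{1/3}\le\frac14\wedge\frac1{2\sqrt{c_0}},\qquad \max_ir_{x,i}\le c_1,\tag{2.3}$$
*then*
$$\begin{aligned}P(T_n\ge x)\le{}&[1-\Phi(x)]\Psi_x^*e^{AR_x}\{1+A(1+x)L_{3,n}+AQ_{n,x}\}\\&+P\big(|D_{1n}|>V_n/(4x)\big)+P\big(|D_{2n}|>1/(4x^2)\big)\end{aligned}\tag{2.4}$$
*and*
$$P(T_n\ge x)\ge[1-\Phi(x)]\Psi_x^*e^{-AR_x}\{1-A(1+x)L_{3,n}-AQ_{n,x}\}.\tag{2.5}$$
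*If moreover $x\ge1$, both bounds also hold with $Q_{n,x}$ replaced by*
$$Q'_{n,x}=\mathbb E[He^{\lambda_1W}]/\mathbb Ee^{\lambda_1W},$$
*where $\lambda_1$ is the unique root in $[1/4,3/4]$ of $\mathbb E[We^{\lambda W}]=x^2\,\mathbb Ee^{\lambda W}$.*

**Remark 2.1.** The hypotheses and the two inequalities are those of LSX. They define $Q_{n,x}$ only in their display (3.44), within the proof for $x>1$, as
$$(\Psi_x^*e^{\alpha R_x})^{-1}\mathbb E[He^{W/2}],$$
where $\alpha$ is an unspecified constant. Formula (2.1) takes $\alpha=-A_0$.

Allowing $A$ to depend on $\alpha$, the upper bound follows for every fixed $\alpha$, since $e^{AR_x}$ absorbs the difference. So does the lower bound when $R_x\le1$. On the full range, however, the lower bound is false for every $\alpha\ge0$. It is also false for small $x$ without the factor $1/(x\wedge1)$. Section 3.6 gives both examples.

The quantity $Q'_{n,x}$ is the one produced by the change of measure in (3.39)–(3.40) of LSX. It needs no exponential factor.

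## 3. Proofs

Assume (2.2) and (2.3). The letter $C$ and the constants in $O(\cdot)$ are absolute and do not depend on $c_1\le1/64$, which we take sufficiently small. We abbreviate $S_n,V_n,L_{3,n},R_x,R_{x,i},\Psi^*_x$ to $S,V,L,R,R_i,\Psi$. The letter $Q$ stands for $Q_{n,x}$, or for $Q'_{n,x}$ when proving the last assertion. Put
$$y=1+x,\qquad \varepsilon=yL+R/y^2\le2c_1.$$

Split each third moment in $L$ at the level $1/y$. Applying Cauchy–Schwarz to the lower parts gives $y^2L\le2\sqrt R+R/y$. Since $R\le y^2$,
$$y^2L\le3\sqrt R,\qquad y\varepsilon\le4\sqrt R\le4\sqrt{c_1}\,x.\tag{3.1}$$

### 3.1. Proof of Theorem 2.1

Define
$$\xi_i=X_i-\frac{xY_i^2}2=\frac{W_i}{2x},\qquad U=\sum_i\xi_i-\frac x2=S-xV-\frac x2(V-1)^2,\qquad D=|D_{1n}|+x|D_{2n}|.$$
Let $\omega_i=y\max(|X_i|,|Y_i|)$ and $B_i=\{\omega_i>1\}$, so that $P(B_i)\le\delta_{x,i}$. Let $\Omega_0$ be the whole space if $x\ge1$, and $\bigcap_iB_i^c$ if $x<1$. For $x/2\le s\le3x/2$, put
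$$J_s=\mathbb E[e^{sU};\Omega_0],\qquad dP_s=J_s^{-1}e^{sU}\mathbf 1_{\Omega_0}\,dP .$$
The theorem follows from three propositions.

**Proposition 3.1.** *There is a unique $h\in[x/2,3x/2]$ with $\mathbb E_hU=0$. It satisfies $|h-x|\le C\sqrt R$, and $J_s=e^{-x^2/2}\Psi e^{O(R)}$ for $s\in\{x,h\}$. Moreover,*
$$P(\Omega_0,\,U\ge0)=p\,(1+O(\varepsilon)),\qquad\text{where }\ p:=J_he^{x^2/2}[1-\Phi(x)]=[1-\Phi(x)]\Psi e^{O(R)}.$$

Set
$$\tau=1/y+32xL,\qquad Z=|V^2-1|\wedge\tau .$$
By (2.2) and (3.1), $\tau\le2$ and $y^2\tau^2\le C(1+R)$.

**Proposition 3.2.** *We have*
$$P\big(xS\ge x^2V-V/2,\ |V^2-1|>\tau\big)\le CRe^{CR}p.$$

**Proposition 3.3.** *If the absolute constant $A_0$ is large enough, then*
$$P(\Omega_0,\ 0\le U\le D)\le Cp\,(\varepsilon+Q),\tag{3.2}$$
$$P\big(\Omega_0,\ |U|\le xZ^2+2D,\ xU\ge-1-x^2\tau^2\big)\le Ce^{CR}p\,(yL+R+Q).\tag{3.3}$$

*Lower bound.* Since $V(1+D_{2n})^{1/2}\le(V^2+1+D_{2n})/2$, the inequality $U>D$ implies $T_n\ge x$. Proposition 3.1 and (3.2) therefore give
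$$P(T_n\ge x)\ge p(1-u-v),\qquad u=CR/y^2\le\tfrac12,\quad v=C(yL+Q).$$
If $v\le1/2$, then $1-u-v\ge(1-u)(1-2v)\ge e^{-2u}(1-2v)$, which gives (2.5). If $v>1/2$, the right side of (2.5) is negative for $A\ge2C$.

*Upper bound.* Suppose that $T_n\ge x$, $|D_{1n}|\le V/(4x)$ and $|D_{2n}|\le1/(4x^2)$. From $(1+D_{2n})^{1/2}\ge1-|D_{2n}|$ we get
$$xV-S\le|D_{1n}|+xV|D_{2n}|\le V/(2x).$$
If $|V^2-1|>\tau$, the event in Proposition 3.2 occurs. Otherwise $V\le2$ and $|V-1|\le Z$, so
$$-U\le xZ^2+2D,\qquad -xU\le1+x^2\tau^2 .$$
In that case, on $\Omega_0$, either $U\ge0$ or the event in (3.3) occurs. Finally, $P(\Omega_0^c)\le R\,\mathbf 1\{x<1\}\le CRe^{CR}p$.

The four probabilities add up to at most
$$p\{1+Ce^{CR}(yL+R+Q)\}\le p\,e^{2CR}(1+CyL+CQ),$$
which gives (2.4).

For $x\ge1$, the identity $W=2xU+x^2$ and Proposition 3.1 show that $\lambda_1$ exists, is unique, and equals $h/(2x)$. ∎

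### 3.2. Moments under a change of measure

Conditions (2.2) and (2.3) give $y^3\ell_i\le8\max(1,x^3)\ell_i\le1/8$. Hence $\mathbb E\omega_i^3$ and $\delta_{x,i}$ are at most $1/8$, and $R_i\le1$. Also,
$$\mathbb E[\omega_i^4;B_i^c]+\mathbb E[\omega_i^3;B_i]\le R_i,\qquad(\mathbb E\omega_i^2)^2\le2R_i,\qquad\mathbb E[e^{m_i^+};B_i]\le e^2R_i.\tag{3.4}$$
The first bound comes from the definition of $\delta_{x,i}$. The second follows from it by splitting on $B_i$. The third holds because $m_i\le2$ when $y|X_i|\le1$.

Large observations will be controlled by the pointwise inequality
$$axX_i-a^2x^2Y_i^2/4\le m_i^++1\qquad(0\le a\le2).\tag{3.5}$$
Indeed, the left side is at most $2xX_i^+$. By the arithmetic–geometric mean inequality, it is also at most
$$\frac{X_i^2}{Y_i^2+c_0\mathbb EY_i^2}+c_0x^2\mathbb EY_i^2,$$
and the last term is at most $1/4$ by (2.3).

Let $a,b\in[0,2]$. We say that $G=\sum_ig_i$, with $g_i=g_i(X_i,Y_i)\in[-\infty,\infty)$, has *type $(a,b)$* if
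$$g_i=axX_i-bx^2Y_i^2\ \text{ on }B_i^c,\qquad g_i\le m_i^++1\ \text{ on }B_i.$$
Let $P_G$ have density $e^G/\mathbb Ee^G$. The pairs $(X_i,Y_i)$ remain independent under $P_G$.

The measure $P_s$ is a special case. Take $g_i=s\xi_i$, changed to $-\infty$ on $B_i$ if $x<1$. By (3.5), this sum has type $(s/x,\,s/(2x))$.

**Lemma 3.1.** *If $G$ has type $(a,b)$, then*
$$\log\mathbb Ee^G=\Big(\frac{a^2}2-b\Big)x^2+x^3\sum_i\Big(\frac{a^3}6\mathbb EX_i^3-ab\,\mathbb EX_iY_i^2\Big)+O(R),\tag{3.6}$$
$$\mathbb E_GZ^2\le C\tau^2R.\tag{3.7}$$
*For $x/2\le s\le3x/2$,*
$$\mathbb E_sU=s-x+O(y\varepsilon),\qquad\sum_i\mathbb E_s\xi_i^2=1+O(\varepsilon),\qquad\operatorname{Var}_sU=1+O(\varepsilon),\tag{3.8}$$
$$\sum_i|\mathbb E_s\xi_i|\le Cy,\qquad\sum_i\mathbb E_s|\xi_i|^3\le\frac{C\varepsilon}y,\qquad\sum_i\mathbb E_s\big[|\xi_i|(Y_i^2\wedge2)\big]\le C\Big(L+\frac Ry\Big).\tag{3.9}$$

**Proof.** On $B_i^c$ we have $|g_i|\le4\omega_i\le4$, and
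$$e^{g_i}=1+axX_i+x^2\Big(\frac{a^2}2X_i^2-bY_i^2\Big)+x^3\Big(\frac{a^3}6X_i^3-abX_iY_i^2\Big)+O(\omega_i^4).$$
On $B_i$, this polynomial is $O(\omega_i^3)$ and $e^{g_i}\le e^{m_i^++1}$. By (3.4), $z_i=\mathbb Ee^{g_i}$ equals the mean of the polynomial up to $O(R_i)$. In particular,
$$|z_i-1|\le C(\mathbb E\omega_i^2+R_i)\le C\sqrt{R_i}.$$
Also $z_i\ge e^{-4}P(B_i^c)\ge\frac78e^{-4}$. Thus $\log z_i=z_i-1+O(R_i)$, and summing gives (3.6).

Next, on $B_i^c$ we have $y^2Y_i^2e^{g_i}=y^2Y_i^2+O(\omega_i^3)$. For the $g_i$ defining $P_s$ we also have, on $B_i^c$,
$$y\xi_ie^{g_i}=y\xi_i+syX_i^2+O(\omega_i^3),\qquad(y\xi_i)^2e^{g_i}=y^2X_i^2+O(\omega_i^3),\qquad|y\xi_i|^3e^{g_i}=O(\omega_i^3).$$
For these $g_i$,
$$|y\xi_i|^ke^{g_i}\le Ce^{m_i^+}\quad\text{on }B_i,\qquad k=1,2,3.\tag{3.10}$$
This is trivial if $x<1$. If $x\ge1$, the left side is at most $C(1+e^{2x\xi_i})$, and (3.5) applies with $a=2$.

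Each main term in these four expansions is $O(\omega_i^3)$ on $B_i$ and has mean $O(\mathbb E\omega_i^2)=O(\sqrt{R_i})$. Dividing that mean by $z_i$ changes it by $O(R_i)$. Put $\gamma_i=\mathbb E\omega_i^3+R_i$, so that $\gamma_i\le2$ and $\sum_i\gamma_i\le y^2\varepsilon$. We obtain
$$\begin{aligned}\mathbb E_G[Y_i^2;B_i^c]&=\mathbb EY_i^2+O(\gamma_i/y^2),&\mathbb E_s\xi_i&=s\mathbb EX_i^2-\tfrac x2\mathbb EY_i^2+O(\gamma_i/y),\\\mathbb E_s\xi_i^2&=\mathbb EX_i^2+O(\gamma_i/y^2),&\mathbb E_s|\xi_i|^3&=O(\gamma_i/y^3).\end{aligned}$$
By (3.4), it follows that $(\mathbb E_s\xi_i)^2\le C\gamma_i/y^2$. Summing proves (3.8) and the first two bounds in (3.9). In the third bound, $B_i^c$ contributes $O(\ell_i)$, and $B_i$ contributes $O(R_i/y)$ by (3.10).

Finally, $\bar V^2=\sum_iY_i^2\mathbf 1_{B_i^c}$ has $P_G$-mean $1+O(\varepsilon)$. By (3.4), its $P_G$-variance is $O(R/y^4)$, and $P_G(B_i)\le CR_i$. Using (3.1) and $\tau\ge1/y$,
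$$\mathbb E_GZ^2\le\mathbb E_G(\bar V^2-1)^2+\tau^2\sum_iP_G(B_i)\le C(\varepsilon^2+R/y^4+\tau^2R)\le C\tau^2R.\qquad∎$$

### 3.3. Proof of Proposition 3.1

The function $s\mapsto\mathbb E_sU$ has derivative $\operatorname{Var}_sU>0$. By (3.8) and (3.1), it changes sign on $[x/2,3x/2]$, and its zero satisfies $|h-x|\le Cy\varepsilon\le C\sqrt R$. By (3.6),
$$\log J_s=-\frac{x^2}2+\frac{(s-x)^2}2+\log\Psi+O\big(|s-x|x^2L+R\big).$$
Together with (3.1), this gives the assertion about $J_x$ and $J_h$.

Let $\sigma^2=\operatorname{Var}_hU$. The Berry–Esseen inequality for independent summands (Petrov, 1975, Chapter V) states that
$$\sup_z|P_h(U\le\sigma z)-\Phi(z)|\le C\sigma^{-3}\sum_i\mathbb E_h|\xi_i-\mathbb E_h\xi_i|^3.$$
By Lemma 3.1, the right side is $O(\varepsilon/y)$. The function $e^{-hu}\mathbf 1\{u\ge0\}$ is an average of indicators of intervals, so
$$P(\Omega_0,U\ge0)=J_h\mathbb E_h[e^{-hU};U\ge0]=J_h\{\psi(h\sigma)+O(\varepsilon/y)\},$$
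where
$$\psi(t)=\int_0^\infty e^{-tz}\,d\Phi(z)=e^{t^2/2}[1-\Phi(t)].$$
The integral shows that $\psi(t)\ge1/(C(1+t))$ and $|\psi'(t)|\le C/(1+t)^2$ for $t\ge0$. Since $|h\sigma-x|\le Cy\varepsilon\le y/2$, the expression in braces is $\psi(x)(1+O(\varepsilon))$. ∎

The lower bound on $\psi$ also gives
$$J_h\le Cyp.\tag{3.11}$$

### 3.4. Proof of Proposition 3.2

Consider the following sum of type $(a,b)$:
$$G_{a,b}=\sum_i\big\{(axX_i-bx^2Y_i^2)\mathbf 1_{B_i^c}+(m_i^++1)\mathbf 1_{B_i}\big\}.$$
By (3.5), simultaneously for all $a,b\in[0,2]$,
$$G_{a,b}\ge axS-\max(b,a^2/4)\,x^2V^2.$$
We claim that, on the event in the proposition,
$$G_{a,b}\ge\Big(\frac{a^2}2-b+\frac12+\frac\tau{16}\Big)x^2-1\tag{3.12}$$
for at least one of the pairs $(a,b)=(1,2),\ (1,\frac14),\ (\frac12,0),\ (0,0)$.

- If $V^2<1-\tau$, then $G_{1,2}\ge x^2(V-2V^2)-1$, and $V-2V^2\ge-V^2\ge\tau-1$.
- If $1+\tau<V^2\le4$, then $G_{1,1/4}\ge x^2(V-V^2/4)-1$, and
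$$V-V^2/4=\tfrac34+\tfrac14(V-1)(3-V)\ge\tfrac34+\tfrac\tau{12}.$$
- If $V>2$, then $G_{1/V,0}\ge xS/V-x^2/4\ge\frac34x^2-1$. But $G_{1/V,0}$ is a convex combination of $G_{0,0}$ and $G_{1/2,0}$, so one of these is at least $\frac34x^2-1$. This suffices because $\tau\le2$.

For each of the four pairs, (3.6) gives
$$\mathbb Ee^{G_{a,b}}\le\Psi\exp\{(a^2/2-b)x^2+2x^3L+CR\},$$
and (3.7) gives $P_{G_{a,b}}(|V^2-1|>\tau)\le CR$. Changing measure to $P_{G_{a,b}}$, the probability that both (3.12) and $|V^2-1|>\tau$ hold is therefore at most
$$CRe^{CR}\,\Psi\exp\Big\{-\frac{x^2}2-\frac{\tau x^2}{16}+2x^3L\Big\}=CRe^{CR}\,\Psi e^{-x^2/2}e^{-x^2/(16y)}.$$
Since $e^{-x^2/(16y)}\le C/y$, Proposition 3.1 and (3.11) bound this by $CRe^{CR}p$. Sum over the four pairs. ∎

### 3.5. Proof of Proposition 3.3

The next lemma holds under any probability measure that makes the pairs $(X_i,Y_i)$ independent.

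**Lemma 3.2.** *Suppose that $0<\beta\le1$ and*
$$\tfrac34\le\sum_i\mathbb E\xi_i^2\le2,\qquad\sum_i\mathbb E|\xi_i|^3\le\beta,\qquad\beta\sum_i|\mathbb E\xi_i|\le\tfrac14 .$$
*Let $\Delta,\Delta_i\ge0$ be functions of the sample, with $\Delta_i$ not involving the $i$th pair. Put $\Gamma=\Delta+\sum_i|\xi_i||\Delta-\Delta_i|$. Then*
$$P(|U|\le\Delta\wedge1)\le92\beta+40\,\mathbb E[\Gamma;|U|\le3].$$

**Proof.** Truncating $\Delta$ and all $\Delta_i$ at $1$ does not increase $\Gamma$, so assume that they are at most $1$. Let $\mathcal A=\{|U|\le\Delta\}$.

Obtain a centered variable $\eta_i$ from $\xi_i=\xi_i^+-\xi_i^-$ by multiplying the part with the larger mean by a constant in $[0,1]$. Then $\eta_i$ lies between $0$ and $\xi_i$, and $\mathbb E(|\xi_i|-|\eta_i|)=|\mathbb E\xi_i|$. Put
$$N=\sum_i\eta_i,\qquad K=\sum_i|\eta_i|(|\xi_i|\wedge\beta),\qquad M=\sum_i\xi_i^2\mathbf 1\{|\xi_i|\le1\}.$$
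Since $t\wedge\beta\ge t-t^2/(4\beta)$, we have $\mathbb EK\ge\frac34-\frac14-\frac14$. Also $\operatorname{Var}K\le2\beta^2$. Hence
$$\mathbb E[K;\mathcal A]\ge\tfrac14P(\mathcal A)-2\beta.\tag{3.13}$$

Write $[u]_t=\max(-t,\min(u,t))$ and $\phi(u)=1\wedge(2-|u|)^+$. Our test function is
$$f(u,v,t)=\phi(u)\big([u]_t-t[v]_1\big).$$
Let $d=\Delta+\beta\le2$, $F=f(U,N,d)$ and $F_i=f(U-\xi_i,N-\eta_i,\Delta_i+\beta)$. The term $-t[v]_1$ ensures that
$$NF\le\phi(U)\,d\,|N|(1-|N|)^+\le\phi(U)\,d.$$
Since $F_i$ is independent of the centered variable $\eta_i$,
$$\sum_i\mathbb E[\eta_i(F-F_i)]=\mathbb E[NF]\le\mathbb E[d;|U|\le3].\tag{3.14}$$

The maps $\phi$ and $[\,\cdot\,]_1$ are 1-Lipschitz, $|[u]_d-d[v]_1|\le2d$, and $f$ is 2-Lipschitz in $t$. Therefore
$$F-F_i=\phi(U)\big([U]_d-[U-\xi_i]_d\big)+\theta_i,\qquad|\theta_i|\le3d|\xi_i|+2|\Delta-\Delta_i|.$$
The first term, multiplied by $\eta_i$, is nonnegative. On $\mathcal A$ this product is at least $|\eta_i|(|\xi_i|\wedge\beta)$, because there $\phi(U)=1$ and $|U|\le d-\beta$.

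If $|\xi_i|>1$, then $|\eta_i\theta_i|\le8|\xi_i|^3$. If $|\xi_i|\le1$ and $|U|>3$, then $\theta_i=0$. So (3.14) yields
$$\mathbb E[K;\mathcal A]\le\mathbb E\Big[d+3dM+2\sum_i|\xi_i||\Delta-\Delta_i|;\ |U|\le3\Big]+8\beta .$$
Finally, $\mathbb EM\le2$ and $d\le2$ give $dM\le3d+(M-\mathbb EM)^2$, while $\operatorname{Var}M\le\beta$. Thus $\mathbb E[K;\mathcal A]\le10\,\mathbb E[\Gamma;|U|\le3]+21\beta$. Combine this with (3.13). ∎

We now prove the proposition. Take $s=x$ if $Q=Q_{n,x}$, and $s=h$ if $Q=Q'_{n,x}$. Put $\rho=e^{3|s-h|}J_s/J_h$. Proposition 3.1 gives
$$\rho\le Ce^{CR},\qquad\rho\,\mathbb E_sH\le CQ.\tag{3.15}$$
For $s=h$, the second bound holds because $\rho=1$ and $\mathbb E_hH=Q'_{n,x}$. For $s=x$, it follows from $J_x\mathbb E_xH\le e^{-x^2/2}\mathbb E[He^{W/2}]$, and this step fixes $A_0$.

Let $\kappa\ge0$, let $\Delta,\Delta_i,\Gamma$ be as in Lemma 3.2, and put
$$\mathcal E=\Omega_0\cap\{|U|\le\Delta,\ xU\ge-\kappa\}.$$
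On $\mathcal E$, both $e^{-hU}$ and $e^{-sU}$ are at most $e^{2\kappa}$. By (3.8) and (3.9), Lemma 3.2 applies under $P_h$ with $\beta=C\varepsilon/y$. Moreover, $dP_h/dP_s\le\rho$ on $\{|U|\le3\}$. Hence
$$P(\mathcal E,\,|U|\le1)\le Ce^{2\kappa}J_h(\varepsilon/y+\rho\,\mathbb E_s\Gamma).$$
On $\mathcal E\cap\{|U|>1\}$ we have $\Gamma>1$, so this event has probability at most $e^{2\kappa}J_s\mathbb E_s\Gamma$. Adding the two bounds and using (3.11),
$$P(\mathcal E)\le Ce^{2\kappa}p\,(\varepsilon+y\rho\,\mathbb E_s\Gamma).\tag{3.16}$$

For (3.2), take $\kappa=0$, $\Delta=D$ and $\Delta_i=D^{(i)}:=|D_{1n}^{(i)}|+x|D_{2n}^{(i)}|$. Then $y\Gamma\le2H$, and (3.15) applies.

For (3.3), take $\kappa=1+x^2\tau^2\le C(1+R)$ and
$$\Delta=xZ^2+2D,\qquad\Delta_i=xZ_i^2+2D^{(i)},\qquad Z_i=|V^2-Y_i^2-1|\wedge\tau .$$
Since $|Z^2-Z_i^2|\le2\tau(Y_i^2\wedge2)$, the bounds (3.7) and (3.9) give
$$y\,\mathbb E_s\Gamma\le4\mathbb E_sH+Cxy\tau^2R+Cx\tau(yL+R)\le4\mathbb E_sH+C(1+R)(yL+R).$$
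Now (3.15) and (3.16) prove (3.3). ∎

This completes the proof of Theorem 2.1.

### 3.6. The examples in Remark 2.1

Let $\zeta_i$ be i.i.d. centered variables taking the two values $(-1\pm\sqrt5)/2$. Their second, third and fourth moments are $1$, $-1$ and $2$. Take $X_i=\zeta_i/\sqrt n$, $Y_i=1/\sqrt n$, $c_0=1$ and $D_{2n}=D_{2n}^{(i)}=0$. For both choices of $x$ below and all large $n$, we have $R=3y^4/n$, and (2.2) and (2.3) hold. Also $yL\to0$.

*The factor $1/(x\wedge1)$.* Take $x=n^{-1/4}$ and $D_{1n}=D_{1n}^{(i)}=-1$. Without the factor we would have $H=x$ and $Q_{n,x}\to0$. The right side of (2.5) would then tend to $1/2$, whereas $P(T_n\ge x)\to1-\Phi(1)$.

*The sign of $\alpha$.* Take $x=n^{1/3}$, $D_{1n}=-S\,\mathbf 1\{S\ge x\}$ and $D_{1n}^{(i)}=0$. Then $P(T_n\ge x)=0$ and $H\le Cn^{3/2}\mathbf 1\{S\ge x\}$. For $x\le s\le x+1$, the function $\Lambda(s)=\log\mathbb Ee^{sS}$ satisfies
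$$\Lambda(s)=\frac{s^2}2-\frac{s^3}{6\sqrt n}-\frac{s^4}{24n}+O\Big(\frac{s^5}{n^{3/2}}\Big),\qquad\Lambda'(s)=x-\frac{n^{1/6}}2+O(1).$$
Thus $\mathbb Ee^{W/2}=e^{\Lambda(x)-x^2/2}\le\Psi$ for large $n$. Using $\mathbf 1\{S\ge x\}\le e^{S-x}$,
$$\frac{\mathbb E[He^{W/2}]}{\mathbb Ee^{W/2}}\le Cn^{3/2}e^{\Lambda(x+1)-\Lambda(x)-x}\le Cn^{3/2}e^{-n^{1/6}/2}\longrightarrow0 .$$
If $Q_{n,x}$ were normalized by $\Psi e^{\alpha R}$ with $\alpha\ge0$, or by $\mathbb Ee^{W/2}$, the right side of (2.5) would be positive for large $n$, while the left side is zero.

## References

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13(2):581–599.

Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles*, 736:5–23.

Gao, L., Shao, Q.-M., and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *The Annals of Statistics*, 50(2):673–697.

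Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *The Annals of Probability*, 31:2167–2215.

Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Sharp Cramér-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975.

Liu, S.-H., Shao, Q.-M., and Xu, J.-Y. (LSX). Cramér-type moderate deviation for general self-normalized non-linear statistics. Manuscript.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Shao, Q.-M. (1997). Self-normalized large deviations. *The Annals of Probability*, 25:285–328.

Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 22(4):2029–2079.

Wang, Q. (2011). Refined self-normalized large deviations for independent random variables. *Journal of Theoretical Probability*, 24:307–329.

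Zhang, J.-D., Liu, S.-H., and Zhang, Z.-S. (2027). A Cramér-type moderate deviation theorem for self-normalized sums of locally dependent random variables. arXiv:2612.42161.
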